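\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}

\title{\LARGE \bf Minimum Cost Input/Output Design for Linear Structural
Systems with Input-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pequito, Kar and Aguiar solved two input design problems in cubic time: find a
cheapest input matrix that ensures structural controllability, and find a
cheapest one among the sparsest. They assumed that the cost of actuating a state
does not depend on the input used. We remove this assumption. Suppose that the
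optimum is finite and that the costs of any one state differ by at most a factor
$\rho$. For the problem with the sparsity constraint, we give a cubic time
algorithm with approximation ratio $\rho$. It is exact for $\rho=1$, and for
every $\rho>1$ no smaller constant is attainable in polynomial time unless
$\mathrm P=\mathrm{NP}$. For the problem without that constraint, the best known
ratio was $2$. We obtain $\min\{3/2,(1+\rho)/2\}+\eps$ in polynomial time for
fixed finite $\rho$ and fixed $\eps>0$. When arbitrary links may be forbidden and
the others have rational costs in $[1,R]$, we obtain $2-1/(3\sqrt R)$, which is
$5/3$ for unit costs. With no restriction on the costs, we prove that every
constant ratio below $2$ is NP-hard. An example illustrates the algorithms.
\end{abstract}

\section{Introduction}

Controlling a large plant requires deciding which input signals are connected to
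which state variables. The price of a connection often depends on both of its
ends, through the length of a cable or the compatibility of two devices. When
only the interconnection pattern of the plant is known, the natural requirement
on the design is \emph{structural controllability}: some choice of numerical
values with the given pattern of zeros is controllable, in which case almost
every choice is~\cite{Lin,Dion}.

Consider the system $\dot x=Ax+Bu$ with $n$ states and $q\ge1$ available inputs.
Let $\bar A\in\{0,1\}^{n\times n}$ and $\bar B\in\{0,1\}^{n\times q}$ be the
patterns of $A$ and $B$. Connecting the input $u_j$ to the state $x_i$ costs
$c_{ij}\in[0,\infty]$, and an infinite cost forbids the connection. We write
$C=(c_{ij})$ and $\|\bar B\|_C=\sum_{\bar B_{ij}=1}c_{ij}$, and $\|\bar B\|_0$
is the number of nonzero entries of $\bar B$.

\subsection*{\underline{Problem Statement}}

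\begin{itemize}
\item[$\mathcal P_1$] Given $\bar A$ and $C$, minimize $\|\bar B\|_C$ over the
matrices $\bar B$ such that $(\bar A,\bar B)$ is structurally controllable and
$\|\bar B\|_0=p$. Here $p$ is the least value of $\|\bar B'\|_0$ over all
structurally controllable pairs $(\bar A,\bar B')$, whatever their cost.
\item[$\mathcal P_2$] Given $\bar A$ and $C$, minimize $\|\bar B\|_C$ over all
matrices $\bar B$ such that $(\bar A,\bar B)$ is structurally controllable.
\end{itemize}

The optimal values are denoted by $\OPT_1$ and $\OPT_2$. An algorithm has
\emph{ratio} $a$ if, on every instance with a finite optimum, it returns a
feasible matrix whose cost is at most $a$ times the optimum.

We use three parameters of the costs. The \emph{spread} $\rho$ is the least real
number $\rho\ge1$ with $c_{ij}\le\rho\,c_{ij'}$ for all $i,j,j'$, and is $\infty$
if there is none. A finite spread allows forbidden states, that is, rows equal to
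$\infty$. The parameter $\rho_T\le\rho$ is defined in the same way, but only over
the states in the non-top linked strongly connected components (see
Section~\ref{sec:pre}). If all costs are positive, the \emph{range} $R$ is the
largest finite cost divided by the smallest. A bounded range allows any set of
forbidden connections.

\begin{remark}
Transposing the matrices turns each result below into a result on structural
observability with output-dependent sensing costs.\fin
\end{remark}

Pequito, Kar and Aguiar~\cite{PKA} introduced $\mathcal P_1$ and $\mathcal P_2$
for $q=n$ and $\rho=1$, and solved both in $\mathcal O(n^3)$ time. Uniform costs
are treated in~\cite{Framework}, and forbidden states in~\cite{Olshevsky}. The
conclusion of~\cite{PKA} asks for approximation algorithms under weaker
assumptions on the costs. Dey, Balachandran and Chatterjee~\cite{DBC} studied
$\mathcal P_2$ for arbitrary $C$. They solved it for several classes of dynamics,
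gave an algorithm with ratio $2$ in general, and left its hardness open. Further
exactly solvable cases follow from total unimodularity~\cite{ZXZ}. For arbitrary
dynamics and forbidden connections we know of no earlier constant ratio below
$2$, even with unit costs. The NP-hardness results of~\cite{CIS,ZZ} concern
different objectives, in which one pays for whole inputs or also for connections
between states.

Our methods draw on combinatorial optimization. The slack vertices in
Algorithm~\ref{alg:match} are adapted from~\cite{PKA}. The local search in
Algorithm~\ref{alg:local} follows the method of Lee, Sviridenko and
Vondr\'ak~\cite{LSV}, which cuts long exchanges into short ones. Chekuri et
al.~\cite{CRSVZ} recently used local search to obtain almost perfect matchings
with nearly half of the optimal submodular value. Counting the support of a
vertex, as we do for Algorithm~\ref{alg:lp}, is a standard tool~\cite{LRS}. The
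closest lower bound is the inapproximability of submodular perfect matching
in~\cite{CRSVZ}. Our reductions need NP-hard instances in which the good solution
uses every color exactly once, and we construct these directly. We use a
complementary-sets gadget as in~\cite{LY}, and a recursive composition in the
spirit of~\cite{HK}.

The contributions are listed below. The last column gives ratios that are
NP-hard to attain, where $\eps>0$ is arbitrarily small and $\delta_0>0$ is an
absolute constant.

\begin{center}\small
\begin{tabular}{c|l|c|c|c}
 & Costs & Ratio & Time & NP-hard\\ \hline
$\mathcal P_1$ & $\rho_T<\infty$ & $\rho_T$ & $\mathcal O((n+q)^3)$
 & $\rho_T-\eps$, if $\rho_T>1$\\
$\mathcal P_2$ & arbitrary & $\min\{\rho_T,2\}$ & $\mathcal O((n+q)^3)$
 & $2-\eps$, if $\rho_T=\infty$\\
$\mathcal P_2$ & $\rho<\infty$ & $1+\frac12\min\{1,\rho-1\}+\eps$
 & $(n+q)^{\mathcal O(\rho/\eps)}$ & $1+\delta_0\min\{1,\rho-1\}$, if $\rho>1$\\
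$\mathcal P_2$ & positive, rational & $2-1/(3\sqrt R)$ & polynomial
 & $2-\eps$, if $R\ge R(\eps)$
\end{tabular}
\end{center}

The first two rows contain Theorems 2 and 3 of~\cite{PKA}, with the same running
time. They also show that those theorems need no assumption on the costs outside
the non-top linked components. The main new results are the matching lower
bounds in these rows and the algorithms in the last two rows. The constants in
the last two rows are not claimed to be optimal.

Section~\ref{sec:pre} collects the results that we cite.
Section~\ref{sec:main} gives the algorithms and the lower bounds,
Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} lists
the remaining questions.

\section{Preliminaries and Terminology}\label{sec:pre}

The \emph{state digraph} $\mathcal D(\bar A)$ has an edge $(x_i,x_j)$ whenever
$\bar A_{ji}=1$. A strongly connected component (SCC) is \emph{non-top linked} if
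no edge enters it from outside. These components are denoted by
$\mathcal N_1,\dots,\mathcal N_\beta$. The \emph{state bipartite graph}
$\mathcal B(\bar A)$ has a left and a right copy of every state, and each edge of
$\mathcal D(\bar A)$ joins the left copy of its tail to the right copy of its
head. A \emph{link} is a pair $e=(u_j,x_i)$, with cost $c(e)=c_{ij}$. We identify
$\bar B$ with its set of links. Adding the inputs as left vertices and these
links as edges gives $\mathcal B(\bar A,\bar B)$. A matching is \emph{covering}
if it matches every right vertex.

\begin{theorem}[\cite{Lin,Dion}]\label{thm:lin}
The pair $(\bar A,\bar B)$ is structurally controllable if and only if
$\mathcal B(\bar A,\bar B)$ has a covering matching and $\bar B$ has a link into
every $\mathcal N_k$.\fin
\end{theorem}

A \emph{base} is the set of right-unmatched vertices of a maximum matching of
$\mathcal B(\bar A)$. These sets are the bases of a matroid, the dual of a
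transversal matroid, and we denote their common size by $m$. If $q<m$, no design
is feasible. If $m=0$, a cheapest link into each $\mathcal N_k$ solves both
problems. We therefore assume $1\le m\le q$.

We use three standard facts~\cite{Schrijver,GLS}.
\begin{enumerate}
\item A minimum weight covering matching can be found in cubic time with
additions, subtractions and comparisons. The weights may therefore be vectors of
fixed length, compared lexicographically.
\item For two matroids with rank functions $r_1,r_2$, the vectors $y\ge0$ with
$y(Z)\le\min\{r_1(Z),r_2(Z)\}$ for all $Z$ are the convex combinations of the
incidence vectors of common independent sets (Edmonds' theorem). Here
$y(Z)=\sum_{e\in Z}y(e)$.
\item Consider a linear program with rational data, given by the rank and
nonnegativity constraints of a matroid with a polynomial time rank oracle and by
an explicit list of further constraints. If it is feasible, an optimal vertex can
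be found in polynomial time.
\end{enumerate}

The lower bounds start from the following results.

\begin{theorem}\label{thm:pcp}
(a) (\cite{ALMSS,Raz}) For every $\delta>0$ there is a finite alphabet $\Sigma$
for which the following problem is NP-hard. The input is a bipartite graph
$(V_1,V_2,E)$ with maps $\pi_e:\Sigma\to\Sigma$. A labeling $a$ of the vertices
satisfies $e=(v,v')\in V_1\times V_2$ if $\pi_e(a_v)=a_{v'}$. One must
distinguish the case in which some labeling satisfies all edges from the case in
which none satisfies more than $\delta|E|$.

(b) (\cite{Petrank}) There is $\delta_0>0$ for which the following problem is
NP-hard. Given a set of triples in $\{1,\dots,\nu\}^3$, distinguish the case in
which $\nu$ of them are pairwise disjoint, meaning different in every coordinate,
from the case in which every pairwise disjoint subset has fewer than
$(1-\delta_0)\nu$ members.\fin
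\end{theorem}

\section{Main Results}\label{sec:main}

We first reduce both problems to the choice of $m$ links (Lemma~\ref{lem:frame})
and study exchanges between two such choices (Lemmas~\ref{lem:exchange}
and~\ref{lem:blocks}). Next we construct hard colored matching instances and
realize them as structural systems (Lemmas~\ref{lem:gap} and~\ref{lem:embed}). We
then apply these tools to $\mathcal P_1$ and to $\mathcal P_2$.

\subsection{Intermediate Results}

A \emph{frame} is a set $S$ of $m$ links whose states form a base. It is
\emph{proper} if its inputs are distinct, and \emph{finite} if its total cost
$c(S)$ is finite. Let $K(S)$ be the set of indices $k$ such that $S$ has a link
into $\mathcal N_k$, and let $\alpha$ be the maximum of $|K(S)|$ over all frames.
Since $q\ge m$, a proper frame attains this maximum. Let $\gamma_k$ be the least
cost of a link into $\mathcal N_k$, and let $\Gamma=\sum_k\gamma_k$. The
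\emph{completion} of $S$ adds to $S$ a cheapest link into each $\mathcal N_k$
with $k\notin K(S)$. Its cost is
\[
F(S)=c(S)+\sum_{k\notin K(S)}\gamma_k\ \ge\ \Gamma .
\]

\begin{lemma}\label{lem:frame}
The completion of a proper frame $S$ is feasible for $\mathcal P_2$, and it is
feasible for $\mathcal P_1$ if $|K(S)|=\alpha$. The value $\OPT_2$ is the minimum
of $F$ over the proper frames, and $\OPT_1$ is its minimum over those with
$|K(S)|=\alpha$.\fin
\end{lemma}

\begin{proof}
A proper frame, together with a maximum matching that leaves its states
unmatched, is a covering matching. By Theorem~\ref{thm:lin}, its completion is
feasible for $\mathcal P_2$. The completion has $m+\beta-|K(S)|$ links.

Conversely, let $(\bar A,\bar B)$ be structurally controllable and take a
covering matching. Augment its part in $\mathcal B(\bar A)$ to a maximum matching
of $\mathcal B(\bar A)$. Augmentation keeps matched vertices matched, so the
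resulting base consists of states that were matched to distinct inputs. Thus
$\bar B$ contains a proper frame $S$. It also contains a further link for each
$k\notin K(S)$. Hence $\|\bar B\|_C\ge F(S)$ and
$\|\bar B\|_0\ge m+\beta-|K(S)|$. It follows that $p=m+\beta-\alpha$, and that
$\|\bar B\|_0=p$ forces $|K(S)|=\alpha$. This proves all the claims.
\end{proof}

The next lemma is the classical strong exchange property of transversal matroids,
stated for frames.

\begin{lemma}\label{lem:exchange}
Any two frames can be listed as $S=\{e_1,\dots,e_m\}$ and $O=\{o_1,\dots,o_m\}$
so that $S_I=\{o_t:t\in I\}\cup\{e_t:t\notin I\}$ is a frame for every
$I\subseteq\{1,\dots,m\}$.\fin
\end{lemma}

\begin{proof}
Let $M,M'$ be maximum matchings whose bases $W,W'$ are the state sets of $S,O$.
Neither matching has an augmenting path, so every path component of their
symmetric difference has even length. The paths with ends on the right therefore
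pair $W\setminus W'$ with $W'\setminus W$. They are vertex-disjoint, and
switching $M$ along any subset of them gives a maximum matching. Pair each state
of $W\cap W'$ with itself, and pair the links according to their states.
\end{proof}

A \emph{class function} has the form $\phi(S)=\sum_Q\max_{e\in S\cap Q}w(e)$.
Here $Q$ runs over the classes of a partition of the links of finite cost, the
weights $w$ are nonnegative reals, and an empty maximum is $0$.

\begin{lemma}\label{lem:blocks}
Let $S,O$ be finite frames listed as in Lemma~\ref{lem:exchange}, let $\phi,\psi$
be class functions, and let $\ell\ge1$ be an integer. There is a partition of
$\{1,\dots,m\}$ into blocks $I$ of size at most $3\ell$ such that
\begin{align}
\sum_I\big(\phi(S_I)-\phi(S)\big)&\ge(1-1/\ell)\,\phi(O)-\phi(S),\label{eq:phi}\\
\sum_I\big(\psi(S_I)-\psi(S)\big)&\ge\psi(O)-2\psi(S).\label{eq:psi}
\end{align}
\fin
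\end{lemma}

\begin{proof}
In each class of either function, fix a heaviest member of $S$ and a heaviest
member of $O$, when they exist. Call their indices the two \emph{leaders} of the
class. For each class of $\phi$ with both leaders, draw an arc from the
$S$-leader to the $O$-leader, and give it the weight of the heaviest member of
$O$. Every index has in-degree and out-degree at most one, so the arcs form paths
and cycles. Their total weight is at most $\phi(O)$.

Split the arcs of each path or cycle into consecutive groups of $\ell$, with
fewer than $\ell$ left over. Delete a lightest arc from each full group. The
deleted weight is at most $\phi(O)/\ell$, and each remaining component has at
most $3(\ell-1)$ arcs. The vertex sets of these components are the blocks.

Fix a class of either function. Let $a$ and $b$ be its terms at $S$ and at $O$,
and let $\Delta$ be its contribution to the corresponding left-hand side. Only
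the block of the $S$-leader can decrease the term, and by at most $a$. The block
of the $O$-leader makes the term at least $b$. Hence $\Delta\ge b-a$ if a leader
is absent or the leaders share a block. Otherwise,
$\Delta\ge-a+\max\{b-a,0\}$. In all cases $\Delta\ge b-2a$, which
gives~\eqref{eq:psi}. For a class of $\phi$, the leaders are separated only if
its arc, of weight $b$, was deleted. In that case $\Delta\ge(b-a)-b$. Summing
gives~\eqref{eq:phi}.
\end{proof}

We now turn to the lower bounds. To obtain tight constants, we need instances in
which either no color has to be repeated or almost all colors are missed.

\begin{lemma}\label{lem:gap}
For every $\delta>0$ there is $\Lambda$ for which the following problem is
NP-hard. The input is a bipartite multigraph $\mathcal H$ with $\nu$ vertices on
each side. Some of its edges are colored, using $N$ colors in all, and
$N\le\nu\le\Lambda N$. The graph has a perfect matching, and every perfect
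matching has exactly $N$ colored edges. One must distinguish two cases.
\begin{itemize}
\item YES: some perfect matching contains all $N$ colors.
\item NO: every perfect matching contains at most $\delta N$ colors.\fin
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $\tau\ge\max\{2,2/\delta\}$. Take an instance of
Theorem~\ref{thm:pcp}(a) with parameter $1/(2\tau^2)$, with no isolated vertices,
and with $\sigma=|\Sigma|\ge2$. We construct acyclic digraphs with one source,
one sink and colored arcs. A \emph{route} is a path from the source to the sink.

\emph{The basic digraph.} The colors are the $N_1=\sigma|E|$ pairs in
$E\times\Sigma$. For $v\in V_1$ and a label $a$, form a directed path with one arc
of color $(e,\pi_e(a))$ for each edge $e$ at $v$. For $v'\in V_2$ and a label $a$,
form a directed path with one arc of color $(e,b)$ for each edge $e$ at $v'$ and
each $b\ne a$. Connect the $\sigma$ paths of each vertex in parallel, and connect
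the resulting bundles in series. Call this digraph $G_1$. It has $\sigma N_1$
arcs, each route has $N_1$ arcs, and routes correspond to labelings.

Consider $z$ routes, with repetitions allowed, and their labelings
$a^1,\dots,a^z$. For $e=(v,v')$, the total number of occurrences of the color
$(e,b)$ is
\begin{equation}\label{eq:mult}
z+|\{t:\pi_e(a^t_v)=b\}|-|\{t:a^t_{v'}=b\}| .
\end{equation}
In particular, the route of a satisfying labeling uses each color exactly once.

Suppose instead that the instance is negative and $1\le z\le\tau$. Call $e$
\emph{balanced} if~\eqref{eq:mult} equals $z$ for every $b$. A balanced edge has
$\pi_e(a_v^t)=a_{v'}^{t'}$ for some $t,t'$. Let each vertex independently take
its label from a uniformly random one of the $z$ labelings. Each balanced edge is
then satisfied with probability at least $1/\tau^2$, so at most $|E|/2$ edges are
balanced. Consequently,
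\begin{equation}\label{eq:move}
\text{at least a fraction $1/(2\sigma)$ of the colors do not occur exactly $z$ times.}
\end{equation}

\emph{Composition.} Let $G_0$ be a single arc, colored by the empty sequence.
Obtain $G_{l+1}$ from $G_l$ by replacing each arc, of color
$(b_1,\dots,b_l)$ say, with a copy of $G_1$ in which every color $b$ is renamed
$(b_1,\dots,b_l,b)$. Put $D=4\sigma\tau^2$, $N=N_1^D$ and $\Lambda=\sigma^D$. Then
$G_D$ has $N$ colors and $\Lambda N$ arcs, and each route has $N$ arcs. Its size
is polynomial because $D$ is a constant. In a positive instance, following the
satisfying labeling in every copy gives a route with all $N$ colors.

In a negative instance, fix a route of $G_D$. It determines a route $P_l$ of each
$G_l$. Choose a color $(b_1,\dots,b_D)$ uniformly at random, and let $\xi_l$ be
the number of arcs of $P_l$ with color $(b_1,\dots,b_l)$. Given $b_1,\dots,b_l$,
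the variable $\xi_{l+1}$ counts the occurrences of $b_{l+1}$ in $\xi_l$ fixed
routes of $G_1$. A route of $G_1$ has as many arcs as there are colors. Thus
$(\xi_l)$ is a nonnegative integer martingale, which starts at $1$ and stays at
$0$ once it gets there. By~\eqref{eq:move}, it moves with conditional probability
at least $1/(2\sigma)$ whenever $1\le\xi_l<\tau$.

Consider the convex function $\theta(z)=(\max\{\tau-z,0\})^2$. For integers
$z<\tau$ and $z'\ne z$,
\[
\theta(z')\ge\theta(z)+\theta'(z)(z'-z)+1 .
\]
For $z'\le\tau$ this holds because $(z'-z)^2\ge1$. For $z'>\tau$ it follows from
the case $z'=\tau$, since $\theta'(z)<0$. Using Jensen's inequality for the other
values of $\xi_l$, we obtain
\[
\mathbb E\,\theta(\xi_{l+1})\ge\mathbb E\,\theta(\xi_l)
+\frac{\Pr(1\le\xi_l<\tau)}{2\sigma}.
\]
Since $\theta(\xi_0)=(\tau-1)^2$ and $\theta(\xi_D)\le\tau^2$, these
probabilities sum to at most $4\sigma\tau$ over $l<D$. Hence one of them is at
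most $1/\tau$. For that $l$, Markov's inequality gives
$\Pr(\xi_l\ge\tau)\le1/\tau$. Therefore
$\Pr(\xi_D>0)\le\Pr(\xi_l>0)\le2/\tau\le\delta$, and the route has at most
$\delta N$ colors.

\emph{From routes to matchings.} Give $\mathcal H$ a left copy of each vertex of
$G_D$ other than the sink, and a right copy of each vertex other than the source.
Each arc gives an edge of the same color from the left copy of its tail to the
right copy of its head. The two copies of each internal vertex are joined by an
uncolored edge. The colored edges of a perfect matching form a route together
with disjoint cycles, and $G_D$ has no cycles. Conversely, every route extends to
a perfect matching by uncolored edges. Finally, $G_D$ is connected and has
$\nu+1$ vertices, so $\nu\le\Lambda N$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\mathcal H$ be a bipartite multigraph with $\nu$ right vertices, none of them
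isolated, and let its edges be partitioned into nonempty groups. One can
construct in polynomial time a pattern $\bar A$, with a state $x_e$ for each edge
and a state $x_v$ for each right vertex, such that:
\begin{enumerate}
\item the non-top linked SCCs are the sets $\{x_e:e\in Q\}$, where $Q$ is a group;
\item $m=\nu$, and $\{x_e:e\in M\}$ is a base if and only if $M$ has exactly one
edge at each right vertex.\fin
\end{enumerate}
\end{lemma}

\begin{proof}
Arrange the states of each group in a directed cycle, using a self-loop for a
group of size one. Let $x_e^-$ be the predecessor of $x_e$. For each edge $e$ with
right end $v$, add the edge $(x_e^-,x_v)$. The states $x_v$ have incoming edges
and no outgoing edges, which gives 1).

The only non-isolated left vertices of $\mathcal B(\bar A)$ are the $x_e^-$, and
the cycle edges match all of them. Hence $m=\nu$, and a matching is maximum
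exactly when it matches every $x_e^-$. This vertex has two neighbors, $x_e$ and
$x_v$, and it is the only neighbor of the right vertex $x_e$. So a maximum
matching leaves $x_e$ unmatched exactly when it matches $x_e^-$ to $x_v$.
Requiring every $x_v$ to be matched gives 2).
\end{proof}

\subsection{Solution to $\mathcal P_1$}

Let $h_i=\max_jc_{ij}$. A link that belongs to a frame and also reaches
$\mathcal N_k$ saves the cost $\gamma_k$. Algorithm~\ref{alg:match} represents
such a link by an edge from a slack vertex. That edge is charged $h_i$, so any
free input can later take its place. All other links are charged their true cost.

\begin{algorithm}[ht]
\caption{Design by one weighted matching}\label{alg:match}
\textbf{Input:} $\bar A$ and $C$, with a finite optimum.

\textbf{Output:} An input matrix $\bar B$.

\textbf{1.} Add the left vertices $u_1,\dots,u_q$ and $s_1,\dots,s_\beta$ to
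$\mathcal B(\bar A)$. Use the following edges and lexicographic weights, omitting
those with an infinite entry:
\[
\begin{array}{ll}
(0,\,0,\,0)&\text{for each edge of }\mathcal B(\bar A),\\
(1,\,0,\,c_{ij})&\text{for each link }(u_j,x_i),\\
(1,\,-1,\,h_i-\gamma_k)&\text{for each }(s_k,x_i)\text{ with }x_i\in\mathcal N_k .
\end{array}
\]
\textbf{2.} Find a minimum weight covering matching.

\textbf{3.} Replace the slack vertices used by the matching with distinct inputs
that it does not use. Let $S$ be the resulting set of links, and return the
completion of $S$.
\end{algorithm}

\begin{theorem}\label{thm:p1}
If $\rho_T<\infty$, Algorithm~\ref{alg:match} has ratio $\rho_T$ for
$\mathcal P_1$. In particular, it is exact if $\rho_T=1$. It uses
$\mathcal O((n+q)^3)$ operations.\fin
\end{theorem}

\begin{proof}
Let $O$ be an optimal proper frame, as in Lemma~\ref{lem:frame}. Extend it to a
covering matching by edges of $\mathcal B(\bar A)$. For each $k\in K(O)$, replace
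one link $(u_j,x_i)$ into $\mathcal N_k$ by $(s_k,x_i)$. Since
$h_i\le\rho_Tc_{ij}$, these edges exist, and the new matching has weight
$(m,-\alpha,w_0)$ with
\begin{equation}\label{eq:compare}
w_0+\Gamma\le\rho_T\,c(O)+\sum_{k\notin K(O)}\gamma_k\le\rho_TF(O).
\end{equation}
Every covering matching has first coordinate at least $m$. If equality holds, the
states matched to inputs or slack vertices form a base, so the second coordinate
is at least $-\alpha$. The matching of Step 2 therefore has weight
$(m,-\alpha,w)$ with $w\le w_0$.

Since $q\ge m$, Step 3 can be carried out. It gives a proper frame $S$ with
$|K(S)|=\alpha$. Each new link into a state $x_i$ costs at most $h_i$, and $K(S)$
contains the index of every slack vertex used. Hence
$F(S)\le w+\Gamma\le\rho_T\OPT_1$. Step 2 dominates the running time.
\end{proof}

This ratio is optimal for every value of the spread.

\begin{theorem}\label{thm:p1hard}
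Let $1\le a<\rho_0$ be constants. Unless $\mathrm P=\mathrm{NP}$, no polynomial
time algorithm has ratio $a$ for $\mathcal P_1$ on the instances with $q=n$ and
$\rho\le\rho_0$.\fin
\end{theorem}

\begin{proof}
By decreasing $\rho_0$, we may assume that it is rational. Choose $\delta>0$ with
$(1-\delta)\rho_0>a$, and take $\mathcal H$ from Lemma~\ref{lem:gap}. Apply
Lemma~\ref{lem:embed}, grouping the edges by their left ends. Take $q=n\ge\nu$
inputs, and identify $N$ of them with the colors. Forbid the states $x_v$. If $e$
is uncolored, every link into $x_e$ costs $0$. If $e$ is colored, the link from
its color costs $1$ and the other links into $x_e$ cost $\rho_0$.

Here $m=\beta=\nu$, and $\alpha=\nu$ because $\mathcal H$ has a perfect matching.
So the finite proper frames with $|K(S)|=\alpha$ are the perfect matchings of
$\mathcal H$, with distinct inputs assigned to their edges. In the YES case, one
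of them costs $N$. In the NO case, each has at most $\delta N$ links of cost $1$,
and so at least $(1-\delta)N$ links of cost $\rho_0$. Then $\OPT_1$ is finite and
larger than $aN$. An algorithm with ratio $a$ would distinguish the cases.
\end{proof}

\subsection{Solution to $\mathcal P_2$}

The middle coordinate of the weights in Algorithm~\ref{alg:match} enforces
sparsity. Removing it gives a first algorithm for $\mathcal P_2$. The bound $2$
in the next statement is that of~\cite{DBC}.

\begin{theorem}\label{thm:p2}
With the middle coordinate deleted, Algorithm~\ref{alg:match} has ratio
$\min\{\rho_T,2\}$ for $\mathcal P_2$. It uses $\mathcal O((n+q)^3)$
operations.\fin
\end{theorem}

\begin{proof}
Let $O$ be an optimal proper frame. It extends to a covering matching of weight
$(m,c(O))$, and $c(O)+\Gamma\le2F(O)$. If $\rho_T<\infty$, the replacement by
slack edges gives a second matching, which satisfies~\eqref{eq:compare}. So
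Step 2 finds a matching of weight $(m,w)$ with
$w+\Gamma\le\min\{\rho_T,2\}\OPT_2$. As before, Step 3 gives a proper frame with
$F(S)\le w+\Gamma$.
\end{proof}

In contrast with $\mathcal P_1$, this ratio can be improved for every finite
$\rho>1$. For a finite frame $S$, not necessarily proper, define
\[
h(S)=\sum_{(u_j,x_i)\in S}h_i,\qquad
g(S)=\sum_{j=1}^q\ \max_{i:(u_j,x_i)\in S}(h_i-c_{ij}),\qquad
f(S)=\sum_{k\in K(S)}\gamma_k .
\]
These values are finite when $\rho<\infty$, and $f$ and $g$ are class functions.
Put $\hat F=h-g-f+\Gamma\ge0$. If $S$ is proper, then
\begin{equation}\label{eq:proper}
\hat F(S)=F(S),\qquad f(S)\le F(S),\qquad g(S)\le(\rho-1)F(S).
\end{equation}
Algorithm~\ref{alg:local} gives up half of one of the two savings $f$ and $g$,
and almost none of the other.

\begin{algorithm}[ht]
\caption{Design for $\mathcal P_2$ with bounded spread}\label{alg:local}
\textbf{Input:} $\bar A$ and $C$, with $\rho$ and $\OPT_2$ finite, and
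$\eps\in(0,1]$.

\textbf{Output:} An input matrix $\bar B$.

\textbf{1.} Let $S$ be the proper frame given by Theorem~\ref{thm:p2}, and let
$V=F(S)$. If $V=0$, return its completion.

\textbf{2.} Set $(\phi,\psi)=(g,f)$ if $\rho\ge2$, and $(\phi,\psi)=(f,g)$
otherwise. Set $\Phi=h-\phi-\psi/2$ and $\ell=\lceil2\rho/\eps\rceil$.

\textbf{3.} While there is a finite frame $S'$ with $|S'\setminus S|\le3\ell$ and
$\Phi(S')<\Phi(S)-\eps V/(4m)$, replace $S$ by $S'$.

\textbf{4.} At each input used by $S$, keep one link with the largest value of
$h_i-c_{ij}$. Move the other links to distinct unused inputs, keeping their
states. Return the completion.
\end{algorithm}

\begin{theorem}\label{thm:local}
If $\rho<\infty$ and $\eps\in(0,1]$, Algorithm~\ref{alg:local} has ratio
$\min\{3/2,(1+\rho)/2\}+\eps$ for $\mathcal P_2$. It uses
$(n+q)^{\mathcal O(\rho/\eps)}$ operations.\fin
\end{theorem}

\begin{proof}
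Let $S$ be the frame at the end of Step 3. Step 4 is possible because $q\ge m$.
It produces a proper frame on the same states, with cost at most $h(S)-g(S)$. The
output is therefore feasible and costs at most $\hat F(S)$.

Apply Lemma~\ref{lem:blocks} to $S$ and an optimal proper frame $O$. There are at
most $m$ blocks, and each $S_I$ is a candidate in Step 3. Also
$\sum_I(h(S_I)-h(S))=h(O)-h(S)$. Hence
\begin{align*}
-\frac{\eps V}{4}&\le\sum_I\big(\Phi(S_I)-\Phi(S)\big)\\
&\le h(O)-h(S)-\Big(1-\frac1\ell\Big)\phi(O)+\phi(S)-\frac{\psi(O)}2+\psi(S).
\end{align*}
Since $\phi+\psi=f+g$, this rearranges to
\[
\hat F(S)\le\OPT_2+\frac{\psi(O)}2+\frac{\phi(O)}\ell+\frac{\eps V}4 .
\]
By~\eqref{eq:proper}, $\psi(O)\le\min\{1,\rho-1\}\OPT_2$ and
$\phi(O)\le\rho\OPT_2$. By Theorem~\ref{thm:p2}, $V\le2\OPT_2$. The last two
terms are thus at most $\eps\OPT_2/2$ each, which proves the ratio.

The quantity $\Phi+\Gamma=\hat F+\psi/2$ is nonnegative, and by~\eqref{eq:proper}
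it is initially at most $3V/2$. So Step 3 makes at most $6m/\eps$ replacements.
Each search examines $(n+q)^{\mathcal O(\ell)}$ sets of links, and one matching
computation tests whether a set is a frame.
\end{proof}

If individual links are forbidden, Step 4 is no longer available. We use a linear
program instead. Scale the costs so that the finite ones lie in $[1,R]$. Form a
set $\mathcal E$ with a \emph{plain} copy of each link $e$ of finite cost, of
weight $w(e)=c(e)$. If $e$ enters some $\mathcal N_k$, add also a \emph{marked}
copy, of weight $c(e)-\gamma_k\ge0$. Let $U_j$ be the set of copies that use
$u_j$, and let $Q_k$ be the set of marked copies that enter $\mathcal N_k$. Call a
subset of $\mathcal E$ independent if its states are distinct and lie in a common
base. This defines a matroid, whose rank function $r$ can be computed by
bipartite matching. Consider
\begin{equation}\label{eq:lp}
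\begin{array}{ll}
\text{minimize}&\Gamma+\sum_{e\in\mathcal E}w(e)y(e)\\
\text{subject to}&y\ge0,\quad y(\mathcal E)=m,\quad
y(Z)\le r(Z)\ \text{ for all }Z\subseteq\mathcal E,\\
&y(U_j)\le1\ \text{ for all }j,\quad y(Q_k)\le1\ \text{ for all }k .
\end{array}
\end{equation}

\begin{algorithm}[ht]
\caption{Design for $\mathcal P_2$ with bounded range}\label{alg:lp}
\textbf{Input:} $\bar A$ and $C$, with $\OPT_2$ finite and all finite costs
rational and in $[1,R]$.

\textbf{Output:} An input matrix $\bar B$.

\textbf{1.} Find an optimal vertex $y$ of~\eqref{eq:lp}, and let
$J=\{k:y(Q_k)>0\}$.

\textbf{2.} For each $k\in J$, choose $e_k\in Q_k$ with the largest value of $y$,
and subtract $\gamma_k$ from the cost of its link. Call the new costs $c'$.

\textbf{3.} Find a proper frame $S$ that minimizes $c'(S)$, by running Steps 1
and 2 of Algorithm~\ref{alg:match} with costs $c'$ and no slack vertices. Return
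the completion of $S$ for the original costs.
\end{algorithm}

\begin{theorem}\label{thm:lp}
If the finite costs are positive rationals with range $R$,
Algorithm~\ref{alg:lp} has ratio $2-1/(3\sqrt R)$ for $\mathcal P_2$ and runs in
polynomial time. In particular, the least number of permitted links that ensure
structural controllability can be approximated within $5/3$.\fin
\end{theorem}

\begin{proof}
The running time follows from the facts in Section~\ref{sec:pre}. Let $L$ be the
value of~\eqref{eq:lp}, and let $\mu$ be the sum of $y$ over the plain copies.
Take an optimal proper frame and mark one link into each $\mathcal N_k$ that it
reaches. This gives a feasible point of value $\OPT_2$. Plain copies have weight
at least $1$, so
\begin{equation}\label{eq:L}
\Gamma+\mu\le L\le\OPT_2 .
\end{equation}

\emph{The support is small.} Let $Y$ be the support of $y$, and let
$n_k=|Y\cap Q_k|$. Since $y$ is a vertex, the tight constraints restricted to $Y$
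have rank $|Y|$. If the rank constraint of $Z$ is tight, so is that of $Z\cap Y$.
By submodularity, the tight subsets of $Y$ are closed under union and
intersection, and they include $\emptyset$ and $Y$. Take a maximal chain of them.
Every tight subset is a union of consecutive differences of this chain, since
otherwise the chain could be refined. Along the chain, $y$ takes strictly
increasing integer values from $0$ to $m$. So the rank constraints and the
equation $y(\mathcal E)=m$ together contribute at most $m$. The sets $U_j$ are
disjoint, so at most $m$ of them are tight. At most $|J|$ of the sets $Q_k$ are
tight. Thus $|Y|\le2m+|J|$. Since $m\le\mu+|J|$, we get
\begin{equation}\label{eq:support}
\sum_{k\in J}(n_k-3)\le2\mu .
\end{equation}

\emph{Rounding.} Apply Edmonds' theorem to $r$ and the partition matroid with
classes $U_j$. It expresses $y$ as a convex combination of common independent
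sets. All of them have size $m$, because $y(\mathcal E)=m$, so their links form
proper frames. Hence
\[
c'(S)\le\sum_{e\in\mathcal E}c(e)y(e)-\sum_{k\in J}\gamma_k\,y(e_k).
\]
At most one link into each $\mathcal N_k$ was discounted, so
$F(S)\le\Gamma+c'(S)$. Using $y(e_k)\ge y(Q_k)/n_k$ and $y(Q_k)\le1$, we obtain
\begin{equation}\label{eq:round}
F(S)\le L+\sum_{k\in J}\gamma_k\big(y(Q_k)-y(e_k)\big)
\le L+\sum_{k\in J}\gamma_k\Big(1-\frac1{n_k}\Big).
\end{equation}
Put $\eta=1/(3\sqrt R)\le1/3$. The inequality of arithmetic and geometric means,
with $1\le\gamma_k\le R$, gives
\[
\frac{\gamma_k}{n_k}+\frac{n_k-3}{9}\ge\frac{2\sqrt{\gamma_k}-1}{3}
\ge\frac{\sqrt{\gamma_k}}3\ge\eta\gamma_k .
\]
By~\eqref{eq:support} and~\eqref{eq:L}, the last sum in~\eqref{eq:round} is
therefore at most $(1-\eta)\Gamma+2\mu/9\le(1-\eta)L$. Thus
$F(S)\le(2-\eta)\OPT_2$.
\end{proof}

The last theorem shows that some restriction on the costs is necessary for a
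constant ratio below $2$. It also shows that the excess over $1$ in
Theorem~\ref{thm:local} has the right order for every $\rho$.

\begin{theorem}\label{thm:p2hard}
Assume $\mathrm P\ne\mathrm{NP}$. The following statements hold even for $q=n$.

(a) For every $\eps\in(0,1)$ there is an integer $R$ such that no polynomial time
algorithm has ratio $2-\eps$ for $\mathcal P_2$ with costs in $\{1,R,\infty\}$.
This remains true if all permitted links into any one state have the same cost.

(b) Let $\delta_0$ be as in Theorem~\ref{thm:pcp}(b), and let $\rho_0>1$ be
rational. No polynomial time algorithm has ratio $1+\delta_0\min\{1,\rho_0-1\}$
for $\mathcal P_2$ on the instances with $\rho\le\rho_0$.\fin
\end{theorem}

\begin{proof}
(a) Take $\mathcal H$ and $\Lambda$ from Lemma~\ref{lem:gap} with
$\delta=\eps/2$, and take an integer $R\ge4\Lambda/\eps$. Apply
Lemma~\ref{lem:embed}, with one group for each color and one for the uncolored
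edges. Identify $\nu$ of the inputs with the left vertices of $\mathcal H$. For
each edge $e$, permit the link from its left end to $x_e$. Its cost is $R$ if $e$
is colored, and $1$ otherwise. Forbid all other links.

The finite proper frames are now exactly the perfect matchings of $\mathcal H$.
The colored links of such a frame cost $RN$, and its completion pays a further
$R$ for each missing color. The links of cost $1$ contribute at most
$\nu-N+1\le\Lambda N$. In the YES case, $\OPT_2\le(R+\Lambda)N\le(1+\eps/4)RN$.
In the NO case, $\OPT_2$ is finite and at least $(2-\eps/2)RN$. Since
$(2-\eps)(1+\eps/4)<2-\eps/2$, an algorithm with ratio $2-\eps$ would distinguish
the cases.

(b) Take an instance of Theorem~\ref{thm:pcp}(b). We may assume that each value
occurs in each coordinate, since otherwise the instance is negative. Regard each
triple as an edge from its first coordinate to its second. Apply
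Lemma~\ref{lem:embed}, grouping the edges by their left ends, and forbid the
states $x_v$. The link $(u_j,x_e)$ costs $1$ if $j$ is the third coordinate of
$e$, and $\rho_0$ otherwise. Then every $\gamma_k$ equals $1$, and $\OPT_2$ is
finite.

Suppose that a finite proper frame misses $a$ groups and has $b$ links of cost
$\rho_0$. Its completion costs $\nu+a+(\rho_0-1)b$. Keep one link from each group
that it reaches, and discard those of cost $\rho_0$. This leaves at least
$\nu-a-b$ pairwise disjoint triples. In a negative instance we therefore have
$a+b>\delta_0\nu$, so $\OPT_2>(1+\delta_0\min\{1,\rho_0-1\})\nu$. In a positive
instance, $\OPT_2=\nu$.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

Take six states and two inputs. Let $\mathcal D(\bar A)$ consist of the cycles
$x_1\leftrightarrow x_2$ and $x_3\leftrightarrow x_4$ and the edges $(x_2,x_5)$,
$(x_4,x_5)$, $(x_1,x_6)$ and $(x_3,x_6)$. Let the transpose of $C$ be
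\[
\begin{bmatrix}
2&3&3&6&\infty&\infty\\
6&3&3&2&\infty&\infty
\end{bmatrix}.
\]
Here $m=\beta=\alpha=p=2$, $\gamma_1=\gamma_2=2$ and $\rho=\rho_T=R=3$. A base
without forbidden states consists of one of $x_1,x_3$ and one of $x_2,x_4$. Both
problems have the optimal solution $O=\{(u_1,x_1),(u_2,x_4)\}$, of cost $4$.

In Algorithm~\ref{alg:match}, the slack edges into $x_2$ and $x_3$ have last
coordinate $1$. Every other link or slack edge has last coordinate at least $2$.
For either problem, the algorithm thus actuates $x_2$ and $x_3$, at cost $6$.
Algorithm~\ref{alg:local} starts from this frame, where $\Phi=4$. The only finite
frame with a smaller value is $O$, where $\Phi=2$, so the algorithm returns $O$.
In~\eqref{eq:lp}, the marked copies of the links of $O$ are the only elements of
weight zero. Hence Algorithm~\ref{alg:lp} also returns $O$.

Now exchange the two costs of $x_4$. Each state keeps its least, largest and
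average cost. However, $x_1$ and $x_4$ now compete for $u_1$, and a proper frame
on them costs $8$. The optimal design changes to one that actuates $x_2$ and
$x_3$, at cost $6$. None of these three summaries of the costs of a state can
therefore determine the optimal placement.

\section{Conclusions and Further Research}\label{sec:con}

We extended the design theorems of~\cite{PKA} to costs that depend on both the
state and the input. Unless $\mathrm P=\mathrm{NP}$, the best constant ratio
attainable in polynomial time is exactly $\rho$ for $\mathcal P_1$ with spread at
most $\rho$, and exactly $2$ for $\mathcal P_2$ with unrestricted costs. For
$\mathcal P_2$, every fixed finite spread allows the ratio $3/2+\eps$, and every
fixed range of positive rational costs allows a ratio below $2$.

Two questions about $\mathcal P_2$ remain open. For a fixed spread $\rho>1$, our
bounds determine the excess of the best ratio over $1$ only up to a constant
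factor. For a fixed range $R$, the best ratio tends to $2$ as $R$ grows, assuming
$\mathrm P\ne\mathrm{NP}$. We know neither the rate of this convergence nor
whether $5/3$ can be improved for $R=1$.

\end{document}
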